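\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[center]{titlesec}
\titleformat{\section}[hang]{\normalfont\scshape}{\thesection.}{.5em}{\filcenter}[]
\titleformat{\subsection}[hang]{\normalfont\scshape}{\thesubsection.}{.5em}{\filcenter}[]
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\begin{document}

\title{A Short Proof of Bilinear Controllability for a Repairable System with Degraded State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a repairable system with a good, a degraded and a failed state. Adu and Hu showed that an explicit feedback law for its repair rates steers every initial distribution, in any prescribed time, to any sufficiently regular decreasing target that is compatible with the boundary conditions. We give an elementary proof of this theorem that works for all positive gains. Conservation of mass turns the closed-loop system into two scalar renewal equations that can be solved one after the other, and a single identity shows that each is exponentially stable. No semigroup theory, spectral analysis or compactness is needed. As in the original proof, the feedback acts through the products of the rates with the densities. The rates may be negative, and we show that this is unavoidable in general. For Lipschitz targets and gains above an explicit threshold, the rates are bounded near the final time, away from the maximum repair time.
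\end{abstract}

\section{Introduction}

A repairable system is a device that can be returned to service after it degrades or fails. Its repair rates are natural control inputs, and one would like to know which probability distributions they can produce at a given time. We study this question for the three-state model of Gupta and Agarwal, in the formulation of Adu and Hu \cite{AH}:
\begin{equation}\label{system}
\left\{\begin{aligned}
&\dot p_0=-(\lambda_1+\lambda_2)p_0+\sum_{i=1}^2\int_0^L\mu_ip_i\,dx,\\
&\partial_tp_1+\partial_xp_1=-(\mu_1+\lambda_2)p_1,\\
&\partial_tp_2+\partial_xp_2=-\mu_2p_2,
\end{aligned}\right.
\end{equation}
with boundary conditions
\begin{equation}\label{BC}
p_1(0,t)=\lambda_1p_0(t),\qquad
p_2(0,t)=\lambda_2\Big(p_0(t)+\int_0^Lp_1(x,t)\,dx\Big),
\end{equation}
and initial condition $\vec p(0)=\vec\phi=(\phi_0,\phi_1,\phi_2)^T$. Here
\begin{enumerate}
\item[1)] $p_0(t)$ is the probability of the good state;
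\item[2)] $p_1(x,t)$ and $p_2(x,t)$ are the densities of the degraded and failed states with respect to the elapsed repair time $x\in[0,L]$, where $L<\infty$;
\item[3)] $\lambda_1,\lambda_2>0$ are constants, and $\mu_1(x,t),\mu_2(x,t)$ are the repair rates;
\item[4)] $\vec p=(p_0,p_1,p_2)^T$ takes values in $X=\mathbb R\times L^1(0,L)\times L^1(0,L)$, with norm $\|\vec p\|_X=|p_0|+\|p_1\|_{L^1}+\|p_2\|_{L^1}$.
\end{enumerate}

Such models are usually analyzed with $C_0$-semigroups (e.g., \cite{Hu,XYZ}). Adu and Hu obtained exact bilinear controllability for a two-state model in \cite{AH2} and for \eqref{system} in \cite[Theorem 3.1]{AH}. Following Elamvazhuthi et al.\ \cite{EKB,EKKB}, they stabilize the target by feedback and let the gain tend to infinity at the final time. The difficulty lies in the stability of the closed loop. Their argument for it combines a generation theorem, compactness of the resolvent, the location of the spectrum, eventual norm continuity, and the asymptotic theory of eventually compact semigroups. We know of no other proof.

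We keep the feedback law and the characteristic coordinates of \cite{AH} and replace all five of these steps. The main observation is that the bracket in \eqref{BC} equals $1-\int_0^Lp_2\,dx$. The failed state therefore evolves on its own, and it enters the equation for the degraded state only as a forcing term. In the closed loop, both states obey a scalar renewal equation whose kernel is constant on an interval.

The passage from transport to renewal equations is classical, as is their asymptotic theory (e.g., \cite{Feller}). With constant forcing, our scalar equation describes a Poisson process with dead time \cite{Deger}. Its differentiated form is then the linear case of the equation of Cooke and Yorke \cite{CY}, which Burton \cite{Burton} studied by contraction mappings and which also appears in \cite[(28)]{AH2}. Its stability is thus not new. We prove the estimate that we need in a few lines by subtracting from a positive kernel its minimum. This is Doeblin's idea; see \cite{Gabriel} for its use with renewal equations. None of the cited results is used in our proofs.

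Section \ref{sec2} treats the scalar equation. Section \ref{sec3} proves the controllability theorem and, for Lipschitz targets and large gains, a bound on the feedback near the final time. Section \ref{sec4} concludes. The Appendix, on which the proofs do not depend, shows that three further assertions of \cite{AH} fail in general: nonnegativity of the feedback, its boundedness on the whole time interval, and positivity of the closed loop.

\section{Well-posedness and Asymptotic Behavior of a Renewal Equation}\label{sec2}

Given $c,\tau>0$, consider the equation
\begin{equation}\label{renewal}
y(s)+cY(s)=f(s)\quad(s\ge0),\qquad\text{where}\quad Y(s)=\int_{s-\tau}^sy(r)\,dr,
\end{equation}
with prescribed history $y=h$ on $(-\tau,0)$. Set
\begin{equation}\label{theta}
\theta=c\int_0^\tau\big(e^{-cr}-e^{-c\tau}\big)\,dr=1-(1+c\tau)e^{-c\tau}\in(0,1).
\end{equation}

\begin{prop}\label{prop}
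Let $\varepsilon>0$ satisfy $\theta e^{2\varepsilon\tau}<1$. Let $h\in L^1(-\tau,0)$ and $f\in C[0,\infty)$, with
\[
K:=\|h\|_{L^1}+\sup_{s\ge0}e^{\varepsilon s}|f(s)|<\infty .
\]
Then \eqref{renewal} has a unique solution $y\in L^1_{\rm loc}[-\tau,\infty)$. It is continuous on $[0,\infty)$, and
\begin{equation}\label{decay}
|y(s)|+\int_{s-\tau}^s|y(r)|\,dr\le CKe^{-\varepsilon s},\qquad s\ge0,
\end{equation}
where $C$ depends only on $c,\tau,\varepsilon$.
\end{prop}

\begin{proof}
The definition of $Y$ is equivalent to $Y'(s)=y(s)-y(s-\tau)$ a.e.\ together with $Y(0)=\int_{-\tau}^0h$. Hence \eqref{renewal} is equivalent to
\begin{equation}\label{ode}
Y'(s)+cY(s)=f(s)-y(s-\tau),\qquad Y(0)=\int_{-\tau}^0h,\qquad y=f-cY,
\end{equation}
with $Y$ locally absolutely continuous. On $[0,\tau],[\tau,2\tau],\dots$ in turn, this is a linear ordinary differential equation for $Y$ with a known integrable right-hand side. This gives existence, uniqueness, continuity, and the bound $|y|\le CK$ on $[0,2\tau]$.

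For $s\ge2\tau$, solve \eqref{ode} from $s-\tau$ to $s$ and insert $Y(s-\tau)=\int_0^\tau y(s-\tau-r)\,dr$:
\begin{align}
Y(s)&=e^{-c\tau}Y(s-\tau)+\int_0^\tau e^{-cr}\big(f(s-r)-y(s-\tau-r)\big)\,dr\nonumber\\
&=\int_0^\tau e^{-cr}f(s-r)\,dr-\int_0^\tau\big(e^{-cr}-e^{-c\tau}\big)\,y(s-\tau-r)\,dr.\label{key}
\end{align}
Since $y=f-cY$, it follows from \eqref{theta} that
\[
|y(s)|\le\theta\max_{[s-2\tau,\,s-\tau]}|y|+2\max_{[s-\tau,\,s]}|f|,\qquad s\ge2\tau.
\]
Combined with the bound on $[0,2\tau]$, this shows that the finite number $N(S)=\max_{0\le s\le S}e^{\varepsilon s}|y(s)|$ satisfies $N(S)\le\theta e^{2\varepsilon\tau}N(S)+CK$ for every $S$. Thus $|y(s)|\le CKe^{-\varepsilon s}$ for $s\ge0$, with a larger $C$. Integrating this bound and using $\|h\|_{L^1}\le K$ gives \eqref{decay}.
\end{proof}

\section{Bilinear Controllability via Feedback Repair Rates}\label{sec3}

\textbf{Problem Statement.} Fix $t_f>0$ and two nonnegative elements $\vec\phi$ and $\vec p^{\,*}=(p_0^*,p_1^*,p_2^*)^T$ of $X$, each of norm one. We seek repair rates that take the system from $\vec p(0)=\vec\phi$ to $\vec p(t_f)=\vec p^{\,*}$. We assume that
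\begin{gather}
p_i^*\in W^{1,1}(0,L),\qquad p_i^*>0\ \text{ on }[0,L),\qquad p_i^*(L)=0,\qquad i=1,2,\label{target1}\\
p_1^*(0)=\lambda_1p_0^*,\qquad p_2^*(0)=\lambda_2\Big(p_0^*+\int_0^Lp_1^*\,dx\Big).\label{target2}
\end{gather}
Every target admitted in \cite[(3.1)--(3.6)]{AH} satisfies these conditions, because its densities decrease strictly to zero. We do not need monotonicity.

\subsection{The Feedback Law and the Main Results}

Let $r_0=6t_f/\pi^2$ and $t_j=r_0\sum_{k=1}^jk^{-2}$, so that $t_0=0$ and $t_j\uparrow t_f$. Write $j=j(t)$ for the index with $t\in[t_{j-1},t_j)$, and put $g_i=1/p_i^*$. For gains $\alpha_1,\alpha_2>0$, the feedback law of \cite[(3.11)--(3.12)]{AH} is
\begin{equation}\label{feedback}
\mu_i=-\frac{\partial_xp_i}{p_i}+j\alpha_i\frac{\partial_x(g_ip_i)}{p_i}-\delta_{i1}\lambda_2,\qquad i=1,2,
\end{equation}
where $\delta_{i1}$ is the Kronecker symbol. Only the products $\mu_ip_i$ occur in \eqref{system}, and they are linear in the state. Substituting them, and using \eqref{BC} and $p_i(L,t)=0$, gives the closed-loop system
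\begin{equation}\label{closed}
\dot p_0=j\sum_{i=1}^2\alpha_i\big[g_ip_i\big]_{x=0}^{x=L},\qquad
\partial_tp_i=-j\alpha_i\,\partial_x(g_ip_i),\quad i=1,2.
\end{equation}
(The relation $p_i(L,t)=0$ holds whenever $g_ip_i$ is finite at $L$.) As in \cite[(3.16)--(3.19)]{AH}, system \eqref{system} under the feedback \eqref{feedback} means \eqref{closed} with \eqref{BC}, also where a density vanishes.

For data in $X$, this system is understood along characteristics. Thus a \emph{solution} is a function $\vec p\in C([0,t_f);X)$ with the given initial value such that $g_ip_i$ is constant along almost every curve $dx/dt=j\alpha_ig_i(x)$, the function $p_0$ is locally absolutely continuous, and its equation and \eqref{BC} hold for a.e.\ $t$. The values of $g_ip_i$ at $x=0$ and $x=L$ are those carried by the curves.

Define
\[
c_i=\frac{\alpha_i\lambda_i}{p_i^*(0)},\qquad
\tau_i=\frac1{\alpha_i}\int_0^Lp_i^*\,dx,\qquad
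\theta_i=1-(1+c_i\tau_i)e^{-c_i\tau_i},\qquad
\varepsilon_*=\min_{i=1,2}\frac{\ln(1/\theta_i)}{2\tau_i}>0 .
\]
The following theorem contains \cite[Theorem 3.1]{AH}.

\begin{thm}\label{main1}
Let $t_f>0$, let $\vec\phi,\vec p^{\,*}\in X$ be nonnegative and of norm one, and assume \eqref{target1}--\eqref{target2}. For all $\alpha_1,\alpha_2>0$, the closed-loop system \eqref{closed}, \eqref{BC} produced by the feedback \eqref{feedback} has a unique solution with $\vec p(0)=\vec\phi$. This solution extends continuously to $[0,t_f]$, and
\[
\vec p(t_f)=\vec p^{\,*}.
\]
More precisely, for each $\varepsilon\in(0,\varepsilon_*)$ there is a constant $M$, independent of $\vec\phi$ and $t_f$, such that
\begin{equation}\label{rate}
\|\vec p(t)-\vec p^{\,*}\|_X\le Mj^{-\varepsilon r_0}\|\vec\phi-\vec p^{\,*}\|_X,\qquad t_{j-1}\le t<t_j .
\end{equation}
\end{thm}

The same argument bounds the feedback. The products $c_i\tau_i$ do not depend on the gains, so the hypothesis $\varepsilon_*r_0>1$ below is the explicit condition
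\[
\alpha_i>\frac{2\|p_i^*\|_{L^1}}{r_0\ln(1/\theta_i)},\qquad i=1,2.
\]

\begin{thm}\label{main2}
In the setting of Theorem \ref{main1}, suppose that $p_1^*,p_2^*\in W^{1,\infty}(0,L)$ and $\varepsilon_*r_0>1$.
\begin{enumerate}
\item[(1)] There is $t_*<t_f$ such that $p_1,p_2>0$ on $[0,L)\times[t_*,t_f)$ and $\mu_1,\mu_2\in L^\infty((0,l)\times(t_*,t_f))$ for every $l<L$.
\item[(2)] One can take $t_*=0$ if $\vec\phi$ satisfies \eqref{BC}, the ratios $\phi_i/p_i^*$, $i=1,2$, are Lipschitz and bounded away from zero, and $\|\vec\phi-\vec p^{\,*}\|_X$ is sufficiently small.
\end{enumerate}
\end{thm}

Part (1) is the statement addressed by the proof of \cite[Theorem 3.2]{AH}, which considers only $j\to\infty$ and enlarges the gains until the decay rate is at least $1/r_0$. That theorem is worded for all $t\in[0,t_f]$ and all initial data, and in this form it is false; see the Appendix.

\subsection{Proofs of Theorems \ref{main1}--\ref{main2}}

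\begin{proof}[Proof of Theorem \ref{main1}]
\emph{Step 1: characteristics.} Put
\[
s=s(t)=\int_0^tj(u)\,du,\qquad \sigma_i(x)=\frac1{\alpha_i}\int_0^xp_i^*(u)\,du .
\]
For $t\in[t_{j-1},t_j)$ we have
\begin{equation}\label{clock}
s(t)\ge r_0\sum_{k=1}^{j-1}\frac1k\ge r_0\ln j .
\end{equation}
So $s\colon[0,t_f)\to[0,\infty)$ and $\sigma_i\colon[0,L]\to[0,\tau_i]$ are increasing bijections. Since $\sigma_i'=1/(\alpha_ig_i)$, the characteristics are the level curves of $s(t)-\sigma_i(x)$.

By \eqref{target2} and $g_ip_i^*=1$, the target is a stationary solution. Hence $\vec p$ is a solution exactly when $\vec w=\vec p-\vec p^{\,*}$ is a solution with initial value $\vec\phi-\vec p^{\,*}$. The transport equations for $\vec w$ say that
\begin{equation}\label{rep}
w_i(x,t)=\sigma_i'(x)\,y_i\big(s-\sigma_i(x)\big),\qquad i=1,2,
\end{equation}
for some $y_i\in L^1_{\rm loc}[-\tau_i,\infty)$. The substitution $r=s-\sigma_i(x)$ gives
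\begin{equation}\label{mass}
\int_0^Lw_i(x,t)\,dx=\int_{s-\tau_i}^sy_i(r)\,dr=:Y_i(s),\qquad
\|w_i(\cdot,t)\|_{L^1}=\int_{s-\tau_i}^s|y_i(r)|\,dr .
\end{equation}
At $t=0$, formula \eqref{rep} prescribes $y_i$ on $(-\tau_i,0)$. This history has $L^1$ norm at most $d:=\|\vec\phi-\vec p^{\,*}\|_X$.

\emph{Step 2: decoupling.} The function $\alpha_ig_iw_i$ equals $y_i(s)$ at $x=0$ and $y_i(s-\tau_i)$ at $x=L$. The first equation in \eqref{closed} therefore reads $\dot w_0=-\frac{d}{dt}(Y_1+Y_2)(s(t))$. As $\vec\phi$ and $\vec p^{\,*}$ have the same total mass, this equation and its initial condition are equivalent to
\begin{equation}\label{w0}
w_0(t)=-Y_1(s)-Y_2(s).
\end{equation}
The boundary conditions, multiplied by $\alpha_ig_i(0)$, are $y_1=c_1w_0$ and $y_2=c_2(w_0+Y_1)$. By \eqref{w0}, they become
\begin{equation}\label{cascade}
y_2+c_2Y_2=0,\qquad y_1+c_1Y_1=-c_1Y_2,\qquad s\ge0 .
\end{equation}
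Conversely, any solution of \eqref{cascade} with the prescribed histories defines a solution $\vec w$ through \eqref{rep} and \eqref{w0}. Its continuity in $X$ follows from the continuity of translations in $L^1$.

\emph{Step 3: decay.} Let $0<\varepsilon<\varepsilon_*$, so that $\theta_ie^{2\varepsilon\tau_i}<1$ for $i=1,2$. Proposition \ref{prop} with $f=0$ gives a unique $y_2$, and $|Y_2(s)|\le Cde^{-\varepsilon s}$. A second application, with the continuous forcing $f=-c_1Y_2$, gives a unique $y_1$. Both satisfy
\begin{equation}\label{ydecay}
|y_i(s)|+\int_{s-\tau_i}^s|y_i(r)|\,dr\le Cde^{-\varepsilon s},\qquad s\ge0,
\end{equation}
where $C$ depends only on $c_1,c_2,\tau_1,\tau_2,\varepsilon$. By \eqref{mass} and \eqref{w0}, $\|\vec w(t)\|_X\le4Cde^{-\varepsilon s(t)}$. Together with \eqref{clock}, this proves \eqref{rate}. Since $j\to\infty$ as $t\uparrow t_f$, we conclude that $\vec p(t)\to\vec p^{\,*}$ in $X$.
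\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
By \eqref{rep}, $p_i=\sigma_i'(x)\,(\alpha_i+y_i(\xi))$ with $\xi=s(t)-\sigma_i(x)$. Wherever $y_i$ is locally Lipschitz and $\alpha_i+y_i>0$, the feedback \eqref{feedback} is therefore given a.e.\ by
\begin{equation}\label{mu}
\mu_i=-\frac{(p_i^*)'(x)}{p_i^*(x)}-\delta_{i1}\lambda_2
-\Big(j-\frac{p_i^*(x)}{\alpha_i}\Big)\frac{y_i'(\xi)}{\alpha_i+y_i(\xi)} .
\end{equation}
The first term belongs to $L^\infty(0,l)$, so only the last one needs an estimate.

(1) Choose $\varepsilon\in(1/r_0,\varepsilon_*)$. From $Y_i'(s)=y_i(s)-y_i(s-\tau_i)$, \eqref{cascade} and \eqref{ydecay}, we see that $y_i$ is $C^1$ for $s>\max\{\tau_1,\tau_2\}$, and that $y_i(s)$ and $y_i'(s)$ are $O(e^{-\varepsilon s})$. Since $\xi\ge r_0\ln j-\tau_i$, for large $j$ we have $\alpha_i+y_i(\xi)\ge\alpha_i/2$. The last term of \eqref{mu} is then $O(j^{1-\varepsilon r_0})$, uniformly in $x\in[0,L)$, and so it tends to zero.

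(2) The history is given by $\alpha_i+y_i(-\sigma_i(x))=\alpha_i\phi_i(x)/p_i^*(x)$. It is bounded on $(-\tau_i,0)$ and Lipschitz on $[-\sigma_i(l),0)$. Hence $Y_1'$ and $Y_2'$ are bounded, and $y_i$ is Lipschitz on $[0,\infty)$ by \eqref{cascade}. The two pieces of $y_i$ agree at $0$ because $\vec\phi$ satisfies \eqref{BC}. Finally, $\alpha_i+y_i$ has a positive lower bound on $(-\tau_i,0)$ by hypothesis, and on $[0,\infty)$ by \eqref{ydecay} if $Cd\le\alpha_i/2$. So the last term of \eqref{mu} is also bounded for $x\le l$ on each of the finitely many intervals $[t_{j-1},t_j)$ not covered by (1).
\end{proof}

\section{Conclusion}\label{sec4}

The controllability theorem of Adu and Hu follows from the triangular form \eqref{cascade} of the closed loop and the identity \eqref{key}. These give existence, uniqueness and an explicit decay rate for all positive gains, without any monotonicity of the target. The time weights enter only through the clock $s(t)$, which has to diverge at $t_f$. Describing the targets that can be reached with nonnegative rates is a different problem, which we have not addressed.

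\section{Appendix}

The following examples explain why Theorem \ref{main1} asserts no sign condition and why Theorem \ref{main2} involves $t_*$.

\medskip
\noindent\emph{1) The rates cannot be required to be nonnegative.} The discussion before \cite[Theorem 3.1]{AH} states that \eqref{feedback} is nonnegative for large gains. Take $L=2$, $\lambda_1=1$, $\lambda_2=4$ and
\[
\vec p^{\,*}=\Big(\frac1{10},\ \frac{2-x}{20},\ \frac{2(2-x)}5\Big)^T,
\]
which satisfies all the hypotheses on the target in \cite{AH}. If $\vec\phi=\vec p^{\,*}$, the solution is stationary and $\mu_1=(2-x)^{-1}-4$ for all gains. This is negative for $x<7/4$.

A different control law would not remove the difficulty. Suppose that a probability distribution evolves by \eqref{system}--\eqref{BC} from $(1,0,0)^T$ with $\mu_1\ge0$. Integration along the lines $x-t=\text{const}$ gives $p_1(x,t)\le\lambda_1e^{-\lambda_2x}=e^{-4x}$. But $p_1^*(x)>e^{-4x}$ near $x=1$, so this target is not reached at any time.

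\medskip
\noindent\emph{2) The rates need not be bounded on the whole time interval.} Keep this target, and take $\vec\phi=(1,0,0)^T$ and $t_f<l<L$. All the hypotheses of \cite[Theorem 3.2]{AH}, including $t_f>2(\tau_1+\tau_2)$, hold for large gains. If $\mu_1$ were bounded on $[0,l]\times[0,t_f)$, the second equation of \eqref{system} would force $p_1(x,t)=0$ for $t<x<l$. This contradicts $p_1(\cdot,t_f)=p_1^*>0$ on $(t_f,l)$. For such data it is thus necessary to read the feedback through the products $\mu_ip_i$.

\medskip
\noindent\emph{3) The closed loop does not preserve positivity.} Let $\phi_0=0$ and $\phi_2=0$, and let $\phi_1$ be a probability density with compact support in $(0,L)$. For small $t$ nothing flows out at $x=L$, so \eqref{closed} and \eqref{BC} give
\[
\dot p_0=-c_1p_0-c_2\Big(p_0+\int_0^Lp_1\,dx\Big).
\]
Hence $\dot p_0(0)=-c_2$, and $p_0(t)<0$ for small $t>0$. Since the total mass is conserved, also $\|\vec p(t)\|_X>1$. The positivity and contractivity stated in \cite[Proposition 3.1]{AH} therefore fail. The proofs above use neither property.

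\end{document}
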